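# Superfluous Feedbacks and the Divergence of Trained Linear Recursive Filters

Claude

*Autonomous unpublished manuscript*

A recursive filter synthesized from data is trained on realizations of finite length and then run indefinitely. This paper determines when this succeeds for networks with linear nodes, one input, one output, and $r$ feedbacks, trained by exact, unregularized least squares. The optimal linear filter is assumed to be time invariant and of order $r_0$, and the processes to satisfy stability, nondegeneracy, and fourth-order mixing conditions. The number of realizations tends to infinity first, and their length afterward.

If $r\le r_0$, the trained filter is, for all time, nearly as good as the best network of its size. If $r=r_0+k$, it is nearly optimal on the training interval, but the probability that it remains so tends to

$$3^{-\lfloor k/2\rfloor}(\sqrt2-1)^{k\bmod 2}.$$

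With the complementary probability, its error grows exponentially. Thus one superfluous feedback causes divergence with limiting probability $2-\sqrt2$, and two cause it with limiting probability $2/3$.

Under the stated conditions, these numbers depend on neither the dynamics, the noise distributions, nor the signal-to-noise ratio. They also apply when range transformers built from a steady-state Kalman filter have removed all growth from the network's input and target.

**Keywords**—*Divergence, dynamical range transformer, free feedback, Gaussian field, Kalman filter, length generalization, recursive neural filter, synthetic approach.*

## I. INTRODUCTION

Suppose that a signal $x_n$ is to be estimated from measurements $y_1,\dots,y_n$. In the synthetic approach of Lo [1] and Lo and Yu [2], one collects $M$ independent realizations of length $N$ and chooses the weights of a recurrent network to minimize

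$$\frac1M\sum_{s=1}^M\sum_{n=1}^N\big(x_n(s)-\alpha_n(s)\big)^2, \tag{1}$$

where $\alpha_n(s)$ is the network output. The filter is then used at times far beyond $N$.

The approximation theorem of [2] stops at time $N$. Lo and Yu observe that trained filters tend to diverge later if the ranges of the processes keep growing, and they introduce dynamical range transformers to remove that growth. They also advise choosing the number of feedbacks parsimoniously. This leaves a basic question open. If the ranges do not grow, the network can represent the optimal filter, $M$ and $N$ are large, and (1) is minimized globally, does the trained filter work for all time?

This paper answers the question for scalar networks with linear nodes. With no superfluous feedback, the answer is yes. With even one, the filter diverges more often than not, and the limiting probability is a universal constant. Testing on fresh realizations of length $N$ does not reveal the failure. Omitting an initial fraction of each realization from (1) does not cure it.

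The reason is that a superfluous feedback supplies a pole which is free to fit sampling noise. Its residue is small, so an unstable pole does no harm during training. The pole settles at the highest peak of a Gaussian field, and the volumes of the stable and unstable regions, in the metric of that field, decide where the peak falls.

Sections II and III give the assumptions and the theorem. Section IV treats parsimonious networks. Section V reduces training with superfluous feedbacks to a Gaussian problem, which is solved in Sections VI–VIII.

Several earlier results are related. Bishop and Bonilla [3] prove, under a contraction assumption, that some network approximates the optimal filter for all time. They note that this does not address training. Hardt, Ma, and Recht [4] obtain training guarantees for linear networks by projecting onto a set of stable systems. Cohen-Karlik *et al.* [5] prove extrapolation for certain overparameterized linear networks trained by gradient methods on noise-free targets. Chen *et al.* [6] link oversized states experimentally to failure beyond the training length.

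The closest mathematical work is that of Hannan [7] and Veres [8] on overfitted ARMA models. There a nearly cancelling pole and zero maximize a Gaussian field, but they are confined to the stable region. Similar pairs occur in noisy Padé approximation [9]. The new result here is the probability with which unconstrained training leaves the stable region.

The proof uses Chernoff's reduction to a tangent cone [10] and Hotelling's relation between volumes and tail probabilities [11]. Its peak analysis is related to that of the periodogram [12], and its volume computations to the geometry of random polynomials [13].

## II. SIGNAL AND MEASUREMENT PROCESSES

A proper rational function $G(z)=\sum_{j\ge0}g_jz^{-j}$ acts on sequences by $(Gy)_n=\sum_{j<n}g_jy_{n-j}$. A polynomial is *stable* if its roots lie in the open unit disc.

The network input $y_n$ and target $x_n$ are built from real, zero-mean sequences $\nu_n,e_n$, $n\ge1$, with finite fourth moments. These are the innovation and the optimal error. We assume the following for some $\varrho<1$.

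**A1)** $E\nu_n\nu_m=\delta_{nm}$, and $Ee_n\nu_m=0$ for $m\le n$. Also $Ee_ne_m=R(n-m)$, where $|R(j)|\le C\varrho^{|j|}$ and $S(\omega)=\sum_jR(j)e^{\mathrm ij\omega}>0$.

**A2)** The joint cumulant of $e_n,\nu_m,e_{n'},\nu_{m'}$ is at most $C\varrho^{D}$ in absolute value, where $D$ is the diameter of $\{n,m,n',m'\}$.

**A3)** $y=\Theta\nu$ and $x=G_*y+e$, where $G_*=P_*/Q_*$ and $\Theta=Q_*/Q_F$. The real polynomials $Q_*,Q_F$ are monic, stable, and of degree $r_0$. The real polynomial $P_*$ has degree at most $r_0$ and is coprime to $Q_*$.

Thus $G_*$ is the optimal linear filter, and its order is $r_0$. Two instances follow.

### A. The Kalman Model

Let

$$s_{n+1}=Fs_n+d_n,\qquad y_n=H_ys_n+v_n,\qquad x_n=H_xs_n, \tag{2}$$

with $x_n,y_n$ scalar and $H_x\ne0$. The noises are independent i.i.d. sequences with positive definite covariances, and they are independent of $s_1$. All variables have zero means and finite fourth moments.

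Let the covariance of $s_1$ be the stabilizing solution of the Riccati equation, so that the Kalman gain $K$ is constant. Scale $y$ so that the innovations have unit variance. The state error obeys a stable linear recursion with nondegenerate noise, which gives A1) and A2).

Suppose that $F$ is stable and that the transfer function of the Kalman filter has no cancellation. Then A3) holds with $r_0=\dim s_n$, $Q_F=\det(z-F)$, and $Q_*=\det(z-F+FKH_y)$.

### B. A Network With Range Transformers

Now let $F$ in (2) be arbitrary, with $(F,H_y)$ detectable, so that the ranges may expand. In the manner of [2], subtract the Kalman prediction from the measurement and add the Kalman estimate to the network output. The network then has input $\nu_n$ and target $e_n$. The assumptions hold with $r_0=0$, $\Theta=1$, and $G_*=0$.

The same reduction applies to a nonlinear model whenever the innovation and error of its optimal filter satisfy A1) and A2).

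## III. LINEAR NETWORKS WITH FREE FEEDBACKS

A perceptron with $r$ free output feedbacks and linear nodes computes

$$\begin{bmatrix}\beta_n\\ \alpha_n\end{bmatrix}=W\begin{bmatrix}\beta_{n-1}\\ y_n\end{bmatrix},\qquad \beta_0=0\in\mathbb R^r,$$

where $W$ is any real square matrix of size $r+1$. Its transfer functions are exactly the real functions $G=P/Q$ with $Q$ monic of degree $r$ and $\deg P\le r$.

To allow a burn-in period, as is common in practice [14], fix $0\le b<1$, put $N_b=\lfloor bN\rfloor$, and minimize

$$J(G)=\frac1M\sum_{s=1}^M\ \sum_{n=N_b+1}^N\big(x_n(s)-(Gy(s))_n\big)^2. \tag{3}$$

Criterion (1) is the case $b=0$.

Write $\Theta(G-G_*)=\sum_{j\ge0} h_jz^{-j}$. By A1), the mean square error at time $n$ is $R(0)+\mathcal E_n(G)$, where

$$\mathcal E_n(G)=\sum_{j<n}h_j^2 .$$

Let $\mathcal E_\infty(G)=\sup_n\mathcal E_n(G)$, and let $\mathcal E^*(r)$ be its infimum over networks with $r$ feedbacks.

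**Theorem:** Assume A1)–A3), and fix $r$ and $b$.

1) Let $r\le r_0$ and $\varepsilon>0$. For every sufficiently large $N$, with probability tending to one as $M\to\infty$, the minimum of (3) is attained and every minimizer satisfies $\mathcal E_\infty\le\mathcal E^*(r)+\varepsilon$. If $r=r_0$, then $\mathcal E^*(r)=0$ and every $N\ge2r_0+1$ suffices.

2) Let $r=r_0+k$ with $k\ge1$. Let $\mathsf G$ be the event that the minimum is attained and every minimizer has $\mathcal E_\infty\le M^{-1/2}$. Let $\mathsf D$ be the event that the minimum is attained and every minimizer has $\mathcal E_N\le M^{-1/2}$ but exponentially growing $\mathcal E_n$. Then

$$\lim_{N\to\infty}\limsup_{M\to\infty}\Big(|\Pr(\mathsf G)-p_k|+|\Pr(\mathsf D)-(1-p_k)|\Big)=0,$$

where

$$p_k=\left(\frac{1+b+b^2}{3(1+b)}\right)^{\lfloor k/2\rfloor}(\sqrt2-1)^{k\bmod2}. \tag{4}$$

Note that $p_k<1/2$ for all $k\ge1$ and $b<1$.

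*Example:* Take the system $x_{n+1}=0.9x_n+0.2d_n$, $y_n=x_n+v_n$ of [2, Example 3], with the steady-state initial variance. Here $r_0=1$. For linear networks with one to five feedbacks trained by (1), the limiting probabilities of divergence are $0$, $0.586$, $0.667$, $0.862$, and $0.889$. The network tested in [2] had nonlinear hidden nodes, so the theorem does not apply to that experiment.

Below, $c$ and $C$ denote positive constants independent of $M$ and $N$. We put

$$w_j=N-\max(j,N_b),\qquad 0\le j<N.$$

Then $w_j\asymp N-j$ and $E[J(G)-J(G_*)]=\sum_{j<N}w_jh_j^2$.

## IV. PARSIMONIOUS NETWORKS

We prove part 1), except for its last sentence, which follows from Section V. The perturbation used here is classical in rational $L^2$ approximation [15].

Put $\mathcal L_N(G)=\sum_{j<N}(w_j/w_0)h_j^2\le\mathcal E_\infty(G)$. Consider any sequence $G_N=P_N/Q_N$ with $N\to\infty$ and $\mathcal L_N(G_N)\le\mathcal E^*(r)+o(1)$. Along a subsequence, the responses $h^N$ converge coordinatewise to some $h$, and $Q_N/\|Q_N\|$ converges to a nonzero polynomial $Q_\infty$. Fatou's lemma gives $\|h\|^2\le\mathcal E^*(r)$.

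Since $\Theta^{-1}$ is stable, the impulse responses of $G_N$ converge coordinatewise to a square-summable sequence. Multiplying its generating series by $Q_\infty$ gives a polynomial. It is therefore the response of a rational function $G$ whose poles are roots of $Q_\infty$ in the open disc. This $G$ attains $\mathcal E^*(r)$.

Suppose that fewer than $r$ roots of $Q_\infty$ lie in the open disc. Then $G$ has order less than $r$, so $G+t$ and $G+t/(z-a)$ are competitors for all real $t$ and $-1<a<1$. Differentiating at $t=0$ shows that $h$ is orthogonal to the responses of $\Theta$ and of every $\Theta/(z-a)$. These span a dense subspace of $\ell^2$. Hence $h=0$ and $G=G_*$, which contradicts $r\le r_0$.

Thus $Q_N$ converges to a stable monic polynomial. So $P_N$ converges too, and $\mathcal E_\infty(G_N)\to\mathcal E^*(r)$. It follows that there are $N_0$ and $\varepsilon'>0$ such that, for $N\ge N_0$,

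$$\mathcal L_N(G)\le\mathcal E^*(r)+\varepsilon'\quad\Longrightarrow\quad Q\text{ is stable and }\ \mathcal E_\infty(G)\le\mathcal E^*(r)+\varepsilon. \tag{5}$$

For fixed $N$, the function $(J(G)-J(G_*))/w_0$ is a quadratic in $h_0,\dots,h_{N-1}$. As $M\to\infty$, its coefficients converge to those of the positive definite form $\mathcal L_N$. With probability tending to one, all sufficiently good approximate minimizers therefore satisfy the premise of (5). Their polynomials $P,Q$ are bounded, so the minimum is attained. ∎

## V. TRAINING WITH MANY REALIZATIONS

Let $r=r_0+k$ with $k\ge0$. Put $m=2r_0+k+1$, fix $N\ge m$, and set $\eta=\sqrt M(h_0,\dots,h_{N-1})$. With $\nu_n=0$ for $n\le0$,

$$M\big(J(G)-J(G_*)\big)=\eta^TH_M\eta-2\eta^T\zeta^M,\qquad \zeta_j^M=\frac1{\sqrt M}\sum_{s,n}e_n(s)\nu_{n-j}(s), \tag{6}$$

where the sum has the same range as in (3). As $M\to\infty$, $H_M\to\operatorname{diag}(w_j)$, and $\zeta^M$ converges in law to a centered Gaussian vector $\zeta$. Put $Z_j=\zeta_j/\sqrt{w_j}$.

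Let $\Lambda$ be a multiset of $l\le N$ points of the Riemann sphere, and let $\sum_i a_iz^i$ have the finite points of $\Lambda$ as its roots. Define

$$\mathcal V(\Lambda)=\Big\{(\sqrt{w_j}\,\eta_j)_{j<N}\in\mathbb C^N:\ \sum_i a_i\eta_{i+j}=0\ \text{ for }0\le j<N-l\Big\}.$$

This space has dimension $l$ and depends continuously on $\Lambda$. It is spanned by the vectors $(\sqrt{w_j}\lambda^j)_j$ for finite $\lambda\in\Lambda$, their derivatives at multiple points, and one final coordinate vector for each point at infinity.

Let $\Lambda_0$ consist of the $2r_0+1$ roots of $zQ_FQ_*$. For a multiset $\Lambda$ closed under conjugation, put

$$\Gamma(\Lambda)=\big\|\text{projection of }Z\text{ on }\mathcal V(\Lambda_0+\Lambda)\big\|^2 .$$

From now on, a *maximizer* is a multiset of size $k$ that maximizes $\Gamma$. Call it *good* if it lies in the open disc. Call it *bad* if all its points are finite and it has a simple point outside the closed disc whose coefficient in the projection is nonzero.

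**Lemma 1:**

$$\liminf_{M\to\infty}\Pr(\mathsf G)\ge\Pr(\text{all maximizers are good}),$$

$$\liminf_{M\to\infty}\Pr(\mathsf D)\ge\Pr(\text{all maximizers are bad}).$$

*Proof:* By Skorokhod's theorem, we may assume that $(H_M,\zeta^M)$ converges almost surely. The limit of (6) has minimum $-\Gamma(\Lambda)$ over the vectors $\eta$ belonging to $\Lambda_0+\Lambda$. Also

$$\Theta(G-G_*)=\frac{U}{Q_FQ},\qquad U=PQ_*-P_*Q. \tag{7}$$

First let $\Lambda$ consist of finite points, with monic polynomial $Q_\Lambda$. A real $\eta$ belonging to $\Lambda_0+\Lambda$ is the initial response of some $U_0/(Q_FQ_*Q_\Lambda)$ with $\deg U_0\le r+r_0$. By coprimeness, there is a polynomial $B$ of degree less than $r_0$ with $P_*B\equiv-U_0\pmod{Q_*}$. Set

$$Q=Q_*Q_\Lambda+B/\sqrt M,\qquad P=(U_0/\sqrt M+P_*Q)/Q_* .$$

This defines a network whose scaled response tends to $\eta$. By continuity of $\Gamma$, the infimum of (6) is at most $-\max\Gamma+o(1)$.

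Next take networks $P_M/Q_M$ that minimize (6) to within $o(1)$. Their vectors $\eta_M$ are bounded. Along a subsequence, $\eta_M\to\eta$ and $Q_M/\|Q_M\|\to Q_\infty$. The numerator $U_M$ is the polynomial part of $Q_FQ_M\sum_{j<m}h_jz^{-j}$, so $U_M/\|Q_M\|\to0$. Reducing (7) modulo $Q_*$ shows that $Q_*$ divides $Q_\infty$.

The roots of $Q_M$ thus converge to those of $Q_*$ together with a multiset $\Lambda$, and $\eta$ belongs to $\Lambda_0+\Lambda$. By the preceding bound, $\Lambda$ is a maximizer and $(\sqrt{w_j}\eta_j)$ is the projection of $Z$.

If all maximizers are good, or all are bad, every such limit $\Lambda$ is finite. The approximate minimizers then have bounded coefficients for large $M$, so the minimum is attained. In both cases $\mathcal E_N=O(1/M)$.

In the good case, the roots of $Q_M$ stay in a compact subset of the disc, and $\mathcal E_\infty=O(1/M)$. In the bad case, $\sqrt M\,U_M/(Q_FQ_M)$ converges along subsequences to a function with a pole outside the closed disc. It therefore has such a pole for large $M$, and $\mathcal E_n$ grows exponentially. ∎

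For $k=0$ the only maximizer is empty and hence good, which completes part 1). For part 2), it remains to prove that the two probabilities in Lemma 1 tend to $p_k$ and $1-p_k$.

We need the covariance of $\zeta$. For $i\le n$ and $i'\le n'$, the product $Ee_n\nu_{i'}\,Ee_{n'}\nu_i$ vanishes, because $i'>n$ and $i>n'$ cannot both hold. The fourth-moment expansion and A2) therefore give

$$E\zeta_j\zeta_l=R(j-l)\,w_{jl}+O(N\varrho^{(j+l)/3}). \tag{8}$$

Here $w_{jl}$ counts the $i\ge1$ for which both $i+j$ and $i+l$ lie in $(N_b,N]$. Thus $w_{jl}=(w_j-(l-j))_+$ for $j\le l$.

Put $S_*=\max S$. The Toeplitz matrix of $R$ has norm at most $S_*$. Applying this for each $i$ in the count, and using $N/w_j\le C(1+j)$ for the remainder, gives

$$\operatorname{Var}\langle f,Z\rangle\le S_*\|f\|^2+C\|f\|_\infty^2,\qquad f\in\mathbb R^N. \tag{9}$$

## VI. THE GEOMETRY OF THE POLES

### A. Single Poles

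Put

$$\Omega(z)=\sum_{j<N}w_jz^j,\qquad \kappa_\lambda=\frac{(\sqrt{w_j}\lambda^j)_j}{\sqrt{\Omega(|\lambda|^2)}},\qquad X(\lambda)=\langle\kappa_\lambda,Z\rangle,$$

with $\kappa_\infty$ the last coordinate vector. Let $\chi$ be chordal distance, and define

$$\delta(\lambda)=\frac1N+\chi(\lambda,\{|z|=1\}),\qquad \Delta(\lambda,\mu)=1+\frac{\chi(\lambda,\mu)}{\min(\delta(\lambda),\delta(\mu))}.$$

Since $\delta$ is 1-Lipschitz, $\delta(\mu)\le\Delta(\lambda,\mu)\delta(\lambda)$, and $\log\Delta$ is a metric. A *ball of radius $A$* is a set $\{\Delta(\cdot,\lambda)\le A\}$; the radius is 2 unless specified. The region $\delta\asymp2^{-i}$ is covered by $O(2^i)$ balls. Hence the sphere is covered by $O(N)$ balls, and the extended real axis by $O(\log N)$.

Write $\delta=\delta(\lambda)$. Summing geometric series gives $\Omega(|\lambda|^2)\asymp N/\delta$ for $|\lambda|\le1$, and $\Omega(|\lambda|^2)\asymp|\lambda|^{2N-2}/\delta^2$ for $|\lambda|\ge1$. Consequently

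$$|\kappa_\lambda(j)|\le C\sqrt\delta\,\begin{cases}e^{-c\delta j},&|\lambda|\le1,\\ e^{-c\delta(N-1-j)},&|\lambda|\ge1,\end{cases} \tag{10}$$

$$N+\sum_{j\le N}|\lambda|^{2j}\le C\delta\,\Omega(|\lambda|^2)\qquad(|\lambda|\le2). \tag{11}$$

Summation by parts gives

$$(1-z)\Omega(z)=w_0-\sum_{j=N_b+1}^Nz^j. \tag{12}$$

By (11), (12), and the Cauchy–Schwarz inequality,

$$|\langle\kappa_\lambda,\kappa_\mu\rangle|\le\frac{C\sqrt{\delta(\lambda)\delta(\mu)}}{|1-\lambda\bar\mu|}\qquad(|\lambda|,|\mu|\le2). \tag{13}$$

Here $|1-\lambda\bar\mu|\asymp\chi(\lambda,1/\bar\mu)$ and $\Delta(\mu,1/\bar\mu)\le3$. It follows that

$$|\langle\kappa_\lambda,\kappa_\mu\rangle|\le C\Delta(\lambda,\mu)^{-1/2}. \tag{14}$$

This also holds if $|\mu|>2$, since the left side is then at most $\|\kappa_\lambda\|_\infty\|\kappa_\mu\|_1\le C\sqrt{\delta(\lambda)}$.

In the coordinate $\log\lambda$, the complex line through $\kappa_\lambda$ moves with speed equal to the standard deviation of $j$ under the weights $|\kappa_\lambda(j)|^2$. By (10), this is at most $C/\delta$. Near $0$ and $\infty$, the speed is bounded in the coordinates $\lambda$ and $1/\lambda$. Therefore, on a ball of fixed radius,

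$$\{e^{\mathrm i\varphi}\kappa_\lambda\}\ \text{ has }\varepsilon\text{-nets of size }C\varepsilon^{-3}. \tag{15}$$

Finally, substitute (8) in the covariance of $X$, replace $w_{jl}$ by $w_{\min(j,l)}$, and bound the errors by (11). For $\lambda,\mu$ in a fixed small neighborhood of the unit circle, this gives

$$E X(\lambda)\overline{X(\mu)}=\Big(R(0)+\sum_{j\ge1}R(j)(\lambda^j+\bar\mu^j)\Big)\langle\kappa_\lambda,\kappa_\mu\rangle+O\big(\sqrt{\delta(\lambda)\delta(\mu)}\big). \tag{16}$$

The first factor equals $S(\omega)$ at $\lambda=\mu=e^{\mathrm i\omega}$. Since $\overline{X(\mu)}=X(\bar\mu)$, this formula also gives $EX(\lambda)X(\mu)$.

### B. Clusters of Poles

Colliding poles produce differences of nearly equal vectors. The next lemma controls them uniformly.

**Lemma 2:** For large $N$ and $|\Lambda|\le m$, every unit vector of $\mathcal V(\Lambda)$ equals $\int\kappa_\lambda\,d\gamma(\lambda)$ for a complex measure $\gamma$ with total variation at most $C$, supported on $\{\Delta(\cdot,\Lambda)\le C\}$. Consequently, unit vectors $f\in\mathcal V(\Lambda)$ and $f'\in\mathcal V(\Lambda')$ satisfy

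$$|\langle f,f'\rangle|\le C\Delta(\Lambda,\Lambda')^{-1/2}. \tag{17}$$

*Proof:* It suffices to find a uniform constant along a subsequence of any sequence $\Lambda_N$. Pass to a subsequence on which each pairwise $\Delta$ is bounded or tends to infinity. This divides $\Lambda_N$ into clusters. If the assertion holds for each cluster, (14) makes their spaces asymptotically orthogonal, and the assertion follows for the union.

Consider one cluster, with scale $\delta$. Rotating the poles acts unitarily on the vectors, so we may put one pole on the nonnegative axis. Along a further subsequence, one of three cases occurs. In each, we multiply $(\sqrt{w_j}\lambda^j)_j$ by a suitable scalar to obtain a holomorphic vector function $\Phi_N(z)$.

*Case 1: $N\delta$ is bounded.* Put $\lambda=e^{z/N}$. As a step function of $u=j/N$, $\Phi_N(z)$ converges in $L^2[0,1]$ to $\sqrt{w(u)}e^{zu}$, where $w(u)=1-\max(u,b)$.

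*Case 2: $\delta\to0$ and $N\delta\to\infty$.* For inner poles, put $\lambda=e^{-\delta z}$ and $u=\delta j$. The limit in $L^2(0,\infty)$ is $e^{-zu}$. For outer poles, put $\lambda=e^{\delta z}$ and $u=\delta(N-1-j)$, and divide by $\lambda^{N-1}$. The limit is $\sqrt u\,e^{-zu}$. The points $z$ stay in a compact subset of $\operatorname{Re}z>0$.

*Case 3: $\delta\ge c$.* Put $z=\lambda$ for inner poles and $z=1/\lambda$ for outer poles. The limits in $\ell^2$ are $(z^j)$ and, with the indices reversed, $(\sqrt{j+1}\,z^j)$. The points $z$ stay in a compact subset of the disc.

In Cases 2 and 3, (10) places the inner and outer vectors at opposite ends of the index range. They are asymptotically orthogonal and can be treated separately.

In every case the convergence is locally uniform in $z$, and the values and derivatives of the limit at distinct points are linearly independent. We may assume that the points $z_1,z_2,\dots$ converge. The divided differences $\Phi_N[z_1],\Phi_N[z_1,z_2],\dots$ then form a basis whose Gram matrix has a nonsingular limit. Cauchy's formula expresses each as an integral of $\Phi_N$ over a fixed contour with bounded weight. Since $\Phi_N$ is a bounded multiple of $\kappa_\lambda$ on that contour, the assertion follows. ∎

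### C. Bounds for the Gaussian Field

We use four standard facts about a continuous centered Gaussian field $\xi$ with maximal variance $\sigma^2$.

**G1)** If its canonical covering numbers are at most $C\varepsilon^{-d}$, then $E\sup\xi$ is bounded in terms of $C$, $d$, and $\sigma$. Whenever $E\sup\xi$ is finite, $\Pr(\sup\xi>E\sup\xi+a)\le e^{-a^2/2\sigma^2}$. These are the Dudley and Borell–TIS inequalities [16].

**G2)** Under the same covering bound, with $\sigma\asymp1$, $\Pr(\sup\xi>a)\le C'a^{d-1}e^{-a^2/2\sigma^2}$ for large $a$ [17, Th. 2.4].

**G3)** Let $\xi$ be smooth and of unit variance on a compact $d$-dimensional manifold with piecewise smooth boundary. Suppose that distinct points have correlation less than one, and that the covariance of the gradient is a Riemannian metric of volume $V$. Then [18], [19]

$$\Pr(\max\xi>a)\sim c_dVa^{d-1}e^{-a^2/2},\qquad c_d=(2\pi)^{-(d+1)/2}.$$

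**G4)** Let two standardized normal vectors have correlations $r_{ij}$ and $r'_{ij}$, and put $\rho_{ij}=\max(|r_{ij}|,|r'_{ij}|)$. Their distribution functions at $(a_i)$ differ by at most

$$\sum_{r_{ij}\ne r'_{ij}}\frac{|r_{ij}-r'_{ij}|}{\sqrt{1-\rho_{ij}^2}}\exp\Big(-\frac{a_i^2+a_j^2}{2(1+\rho_{ij})}\Big).$$

This is the normal comparison lemma [20, Th. 4.2.1].

Put $\ell=S_*\log N$ and $\mathcal R=\{\lambda:\Delta(\lambda,\bar\lambda)\le N^{1/4}\}$. Outside $\mathcal R$ we have $\delta\le CN^{-1/4}$. Say that a unit vector *belongs to a ball* if it lies in $\mathcal V(\Lambda)$ for some $\Lambda$ in that ball with $|\Lambda|\le m$.

**Lemma 3:** There is a constant $A_0$ such that, for fixed $A$ and $\varepsilon>0$, the following hold with probability tending to one.

a) $|\langle f,Z\rangle|^2\le\varepsilon\ell$ whenever $f$ belongs to a ball of radius $A$ centered on the extended real axis.

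b) $|\langle f,Z\rangle|^2\le(1+2\varepsilon)\ell$ whenever $f$ belongs to a ball of radius $A$ and $|\langle f,\bar f\rangle|\le\varepsilon$.

c) $|X|^2\le0.6\ell$ on $\mathcal R$.

d) No two points with $|X|^2\ge0.9\ell$ satisfy $A_0\le\Delta\le N^{1/8}$.

*Proof:* On one ball, Lemma 2, (15), and G1) give $E\sup|\langle f,Z\rangle|\le C$. Lemma 2, (9), and (10) give

$$\operatorname{Var}\operatorname{Re}\langle f,Z\rangle\le\tfrac12S_*\big(1+|\langle f,\bar f\rangle|\big)+C\delta .$$

The families of vectors are invariant under multiplication by $e^{\mathrm i\varphi}$, so it suffices to bound real parts. We apply G1) and a union bound.

The real axis and the region $\delta\ge1/\log N$ need only $O(\log N)$ balls. The squared supremum over these is $O(\log\log N)$, which proves a). Elsewhere $C\delta=o(1)$. Using $O(N)$ balls proves b), and covering $\mathcal R$ by $O(N^{1/4}\log N)$ balls proves c).

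For d), both points may be taken outside $\mathcal R$, so that $\Delta(\lambda,\bar\mu)\ge N^{1/8}$. If $A_0$ is large, (9) and (14) bound the variance of $\operatorname{Re}(e^{\mathrm i\varphi}X(\lambda)+e^{\mathrm i\varphi'}X(\mu))$ by $1.1S_*$. On a given pair of balls, this field reaches $2\sqrt{0.9\ell}$ with probability at most $N^{-3/2}$. There are $O(N^{9/8}\log N)$ relevant pairs. ∎

## VII. THE HIGHEST PEAKS

### A. A Poisson Limit

Let $\xi^\pm$ be two fixed fields as in G3), on $d$-dimensional manifolds $\mathcal T^\pm$ with volumes $V^\pm$. For $L\to\infty$, take an index set of size $\asymp L$ and numbers $\sigma_i^2\in[c,\sigma^2]$. Assume that, for each $\varepsilon>0$, the proportion of indices with $\sigma_i^2>\sigma^2-\varepsilon$ stays bounded away from zero.

Let $\xi_i^\pm$ be jointly Gaussian centered fields on $\mathcal T^\pm$ with the following properties.

i) Each has $L^2$ increments at most $C|t-t'|$. Its covariance is uniformly within $L^{-c}$ of $\sigma_i^2$ times that of $\xi^\pm$.

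ii) The sum, over pairs of distinct fields, of their largest absolute covariance is at most $L^{1+o(1)}$.

iii) On compact subsets of the interiors of $\mathcal T^\pm$, absolute correlations between distinct fields stay bounded away from one.

Put $Y_i^\pm=(\max\xi_i^\pm)_+^2$ and $\psi(a)=a^{(d-1)/2}e^{-a/2}$. Let $\tau$ be the largest solution of $\sum_i\psi(\tau/\sigma_i^2)=1$.

**Lemma 4:** We have $\tau\sim2\sigma^2\log L$. The point sets $\{Y_i^\pm-\tau\}$ converge to independent Poisson processes with mean counts $c_dV^\pm e^{-s/2\sigma^2}$ on $(s,\infty)$. Moreover, among any $O(L)$ prescribed pairs of distinct fields, with probability tending to one no pair has both values $Y$ above $\tau+s$.

*Proof:* The assumption on the variances gives the asymptotics of $\tau$. It also shows that indices with $\sigma_i^2\le\sigma^2-\varepsilon$ contribute $o(1)$ to the sum defining $\tau$. Hence

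$$\sum_i\psi\big((\tau+s)/\sigma_i^2\big)\to e^{-s/2\sigma^2}.$$

Replace each manifold by a grid of mesh $(\log L)^{-3}$. By i) and G1), a maximum changes by at most $(\log L)^{-2}$, except with probability $o(L^{-2})$. This changes the relevant values of $Y$ by $o(1)$.

Each grid has $L^{o(1)}$ points. The covariance matrices of $\xi_i^\pm$ and $\sigma_i\xi^\pm$ on it therefore have square roots within $L^{-c/2+o(1)}$. The two vectors can thus be coupled within $L^{-c/4}$, again except with probability $o(L^{-2})$. Now G3) gives the stated mean counts.

The same calculation applies after a thin boundary layer is removed. The expected number of exceedances lost is proportional to the volume removed. We may therefore assume that all absolute correlations between distinct fields are at most some $\rho<1$.

Give each value $Y_i^\pm$ an arbitrary threshold in $[\tau+s,\infty]$. By G4) and ii), making the fields independent changes the probability that no threshold is exceeded by at most

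$$L^{1+o(1)}L^{-2/(1+\rho)}\to0,$$

uniformly in the thresholds. Averaging over independent random thresholds gives the same comparison for $E\exp(-\sum_{i,\pm} f^\pm(Y_i^\pm-\tau))$, where $f^\pm$ are nondecreasing step functions vanishing near $-\infty$. These are the joint Laplace transforms of the counts above finitely many levels. For independent fields, their limits are Poisson.

Finally, a given pair of fields has two exceedances with probability at most $L^{-2/(1+\rho)+o(1)}$. A union bound proves the last assertion. ∎

In the limit, the highest points have distinct heights. Their signs are independent, and each is negative with probability $V^-/(V^-+V^+)$.

### B. Complex Poles

Fix $T\ge1$. For integers $N^{1/5}\le i\le\pi N-N^{1/5}$, define an *inner cell* and an *outer cell* by

$$\lambda=e^{(t+\mathrm i\theta)/N},\qquad i\le\theta\le i+1,\qquad -T\le t\le0\ \text{ or }\ 0\le t\le T.$$

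They receive the signs $-$ and $+$, respectively. On each cell use the three-parameter field $\sqrt2\operatorname{Re}(e^{\mathrm i\varphi}X(\lambda))$, so that $Y_i^\pm=\max2|X|^2$.

Take $L=N$, $d=3$, and $\sigma_i^2=S(i/N)$. By (13), (16), and Riemann sums, i) holds. The limiting covariance is the real part of the inner product of the unit vectors

$$f_{\varphi,\theta,t}(u)=\frac{e^{\mathrm i\varphi}\sqrt{w(u)}\,e^{(t+\mathrm i\theta)u}}{\big(\int_0^1w(v)e^{2tv}dv\big)^{1/2}}\in L^2[0,1].$$

The same formulas bound covariances between cells by $C/(1+|i-i'|)$, which gives ii). Condition iii) follows from this bound for distant cells, and from the strict Cauchy–Schwarz inequality for nearby cells.

Let $a(t)$ and $v(t)$ be the mean and variance of the density proportional to $w(u)e^{2tu}$. Then $a'=2v$. The three derivatives of $f$ are $\mathrm if$, $\mathrm iuf$, and $(u-a(t))f$, and their real Gram determinant is $v(t)^2$. Hence

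$$V^-=\pi\big(a(0)-a(-T)\big),\qquad V^+=\pi\big(a(T)-a(0)\big).$$

Since $a(-\infty)=0$ and $a(\infty)=1$,

$$\lim_{T\to\infty}\frac{V^-}{V^-+V^+}=a(0)=\frac{(1-b^3)/6}{(1-b^2)/2}=\frac{1+b+b^2}{3(1+b)}. \tag{18}$$

We must also bound the field outside the cells. The level $\tau\sim2\ell$ does not depend on $T$, and Lemma 3c) disposes of $\mathcal R$. The remaining points of the upper half-plane have $|t|>T$ and $\delta\le CN^{-1/4}$. By (14) and (16), the variance there is $S(\arg\lambda)+O(N^{-1/8})$.

Divide the half-plane into sectors of angle $\asymp N^{-1/4}$. Each contains $\asymp N^{3/4}$ cells, whereas its remaining points need only $O(N^{3/4}/T)$ balls. Within a sector, $\psi((\tau+s)/S(\omega))$ varies by a factor $1+o(1)$. Thus (15) and G2) give

$$\limsup_{N\to\infty}\Pr\big(2|X|^2>\tau+s\text{ at some point outside the cells with }\operatorname{Im}\lambda\ge0\big)\le\frac{Ce^{-s/2S_*}}{T}, \tag{19}$$

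with $C$ independent of $T$ and $s$.

### C. Real Poles

Now take $L=\log N$ and $i_0=\lceil(\log L)^2\rceil$. For $\varsigma=\pm1$ and integers $i_0\le i\le L-i_0$, define inner and outer *real cells* by

$$\lambda=\varsigma\exp(-e^{-t})\quad\text{and}\quad\lambda=\varsigma\exp(e^{-t}),\qquad i\le t\le i+1.$$

Use the field $\pm X(\lambda)$ on two copies of the interval, so that $d=1$ and $Y=\max X^2$. The variance parameter is $S(0)$ or $S(\pi)$, according to $\varsigma$.

Let $z$ be a product of two points of one cell. By (12), up to relative error $O(e^{-i_0})$,

$$\Omega(z)=\frac{w_0}{1-z}\ \text{ for an inner cell},\qquad \Omega(z)=\frac{z^{N+1}}{(z-1)^2}\ \text{ for an outer cell}.$$

With (16), this proves i). The limiting correlations are

$$\operatorname{sech}\frac{t-t'}2\qquad\text{and}\qquad\operatorname{sech}^2\frac{t-t'}2 .$$

By (14) and (16), covariances between cells are at most $Ce^{-|i-i'|/2}$, which gives ii). For nearby cells with the same $\varsigma$ on the same side of the circle, the displayed correlations give iii). For different $\varsigma$ or opposite sides, the correlations tend to zero by (14) and (10).

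The two limiting fields have speeds $1/2$ and $1/\sqrt2$. Therefore

$$\frac{V^-}{V^-+V^+}=\frac{1/2}{1/2+1/\sqrt2}=\sqrt2-1. \tag{20}$$

### D. Independence of the Two Limits

By (14) and (16), the covariance between a complex cell and a real cell is $O(N^{-1/10})$. The two families of grids contain $N^{1+o(1)}$ and $N^{o(1)}$ points. The squared standardized thresholds for complex cells are at least $(2-o(1))\log N$.

By G4), making the two families independent therefore changes their joint threshold probabilities by at most $N^{-1/10+o(1)}$. Averaging over thresholds, as in Lemma 4, shows that the real and complex Poisson limits are independent.

## VIII. LOCATIONS OF THE SUPERFLUOUS POLES

We now finish part 2) of the theorem. Put $q=\lfloor k/2\rfloor$.

Call $\Lambda$ *separated* if it consists of $q$ conjugate pairs and, when $k$ is odd, one point $\rho$ of the extended real axis. The upper members $\lambda_1,\dots,\lambda_q$ of the pairs must lie outside $\mathcal R$ and satisfy $\Delta(\lambda_i,\lambda_j)>N^{1/8}$ for $i\neq j$.

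For any real $\rho$, we have $\Delta(\lambda_i,\rho)^2\ge\Delta(\lambda_i,\bar\lambda_i)>N^{1/4}$. Also $\Lambda_0$ lies in a ball of fixed radius about zero. Hence (17) makes the spaces belonging to the $\lambda_i$, the $\bar\lambda_i$, and $\Lambda_0+\{\rho\}$ orthogonal up to $O(N^{-1/16})$. By Lemmas 2 and 3, the squared projections on them are $O(\log N)$. Thus, with probability tending to one and uniformly over separated multisets,

$$\Gamma(\Lambda)=\sum_{i=1}^q2|X(\lambda_i)|^2+\Gamma(\{\rho\})+o(1). \tag{21}$$

For even $k$, the term $\Gamma(\{\rho\})$ is replaced by $\Gamma(\varnothing)$. If $q=0$, Steps 1–3 below are unnecessary.

*Step 1: A competitor.* Fix $\varepsilon>0$, and let $Y_{(1)}\ge Y_{(2)}\ge\cdots$ be the values $Y$ of the complex cells. By Lemma 4 and (19), we can choose first $s$, then an arbitrarily large $T$, and then $0<g<1$, so that the following hold with probability at least $1-\varepsilon$ for large $N$:

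- $Y_{(q)}>\tau+s+1$ and $Y_{(q)}-Y_{(q+1)}>g$;
- $2|X|^2\le\tau+s$ in the upper half-plane outside the cells;
- no two distinct cells at separation $\Delta\le A_0$ both exceed $\tau+s$.

By Lemma 3c) and d), the highest points of the top $q$ cells give a separated multiset. In particular, $\max\Gamma\ge(2q-o(1))\ell$.

*Step 2: Every maximizer is separated.* Lemma 3 remains true when its parameters $A$ and $\varepsilon$ tend slowly enough to infinity and zero. Take any sequence of outcomes satisfying it and Step 1, and any corresponding maximizers $\Lambda$. Along a subsequence, divide $\Lambda_0+\Lambda$ into clusters as in Lemma 2. By (17), $\Gamma(\Lambda)$ is $1+o(1)$ times the sum of the squared projections on the cluster spaces.

A self-conjugate cluster lies in a ball of bounded radius centered on the real axis. It contributes $o(\ell)$ by Lemma 3a). The points of $\Lambda_0$ belong to such a cluster. The other clusters occur in conjugate pairs, and each pair contributes at most $(2+o(1))\ell$ by (17) and Lemma 3b).

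There are at most $q$ such pairs, and Step 1 forces exactly $q$. Since $k\le2q+1$, each of these clusters is a single point, and each has $|X|^2\ge(1-o(1))\ell$. Their mutual separations tend to infinity, so Lemma 3c) and d) show that $\Lambda$ is separated. As the sequence was arbitrary, this holds for every maximizer on these events once $N$ is large.

*Step 3: The complex poles.* By (21) and Step 1, a maximizer satisfies

$$\sum_{i=1}^q2|X(\lambda_i)|^2\ge\sum_{i=1}^qY_{(i)}-o(1).$$

No two $\lambda_i$ share a cell. If one lay outside the top $q$ cells, the left side would fall short by at least $g$. Hence there is exactly one in each top cell, and its value is within $o(1)$ of that cell's maximum. None lies on the unit circle, since an inner cell and its outer neighbor would then both exceed $\tau+s$.

*Step 4: The real pole.* Let $k$ be odd and $L=\log N$. By (21), $\rho$ maximizes $\Gamma(\{\rho\})$ to within $o(1)$.

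The extended real axis outside the real cells is covered by $O(i_0)$ balls. On this set, Lemma 2 and G1) give $\Gamma(\{\rho\})=O(\log i_0)=o(\log L)$ with probability tending to one. On the real cells, $\Delta(\rho,\Lambda_0)\ge ce^{i_0}$, so (17) gives

$$\Gamma(\{\rho\})=\Gamma(\varnothing)+X(\rho)^2+o(1). \tag{22}$$

By Lemma 4, the inner and outer maxima of $X^2$ are of order $\log L$, and their difference has a continuous limit law. With probability tending to one, $\rho$ therefore lies in a real cell on the side with the larger maximum.

*Step 5: Conclusion.* On the events above, all points of every maximizer are finite, simple, and off the unit circle. By (21) and (22), deleting a conjugate pair or the real point strictly lowers $\Gamma$. All their coefficients in the projection are therefore nonzero.

Consequently, all maximizers are good if the top $q$ complex cells and, for odd $k$, the top real cell are inner. Otherwise all maximizers are bad. By Section VII, these signs are asymptotically independent. Letting $\varepsilon\to0$ and $T\to\infty$, and using (18) and (20), we obtain

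$$\Pr(\text{all maximizers are good})\to p_k,\qquad \Pr(\text{all maximizers are bad})\to1-p_k .$$

Since $\mathsf G$ and $\mathsf D$ are disjoint, Lemma 1 completes the proof of the theorem. ∎

## IX. CONCLUSION

For scalar linear networks trained by exact least squares under A1)–A3), generalization beyond the training interval is decided by the number of feedbacks.

1) With no superfluous feedback, a finite training length suffices for all time. At the exact order, $2r_0+1$ steps are enough.

2) With superfluous feedbacks, the limiting probability of success is (4). It is below one half and decreases geometrically with their number.

3) Range transformers built from the optimal filter do not prevent this failure, which occurs even when the network's input and target have constant variance.

4) A burn-in period raises the factor $1/3$ for each complex pair toward $1/2$, and leaves the factor $\sqrt2-1$ unchanged.

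The theorem does not cover nonlinear hidden nodes, regularized or stability-constrained training, or algorithms that stop short of the global minimum. It also gives no convergence rate for its iterated limit. Within its scope, the parsimony advised in [2] is both necessary and sufficient for the trained filter to remain accurate with probability tending to one.

## REFERENCES

[1] J. T. Lo, "Synthetic approach to optimal filtering," *IEEE Trans. Neural Networks*, vol. 5, pp. 803–811, 1994.

[2] J. T. Lo and L. Yu, "Recursive neural filters and dynamical range transformers," *Proc. IEEE*, vol. 92, no. 3, 2004.

[3] A. N. Bishop and E. V. Bonilla, "Recurrent neural networks and universal approximation of Bayesian filters," in *Proc. AISTATS*, 2023, arXiv:2211.00335.

[4] M. Hardt, T. Ma, and B. Recht, "Gradient descent learns linear dynamical systems," *J. Mach. Learn. Res.*, vol. 19, 2018.

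[5] E. Cohen-Karlik, I. Menuhin-Gruman, R. Giryes, N. Cohen, and A. Globerson, "Learning low dimensional state spaces with overparameterized recurrent neural nets," in *Proc. ICLR*, 2023.

[6] Y. Chen *et al.*, "Stuffed Mamba: Oversized states lead to the inability to forget," arXiv:2410.07145.

[7] E. J. Hannan, "Testing for autocorrelation and Akaike's criterion," *J. Appl. Probab.*, vol. 19A, 1982.

[8] S. Veres, "Asymptotic distributions of likelihood ratios for overparametrized ARMA processes," *J. Time Ser. Anal.*, vol. 8, 1987.

[9] J. Gilewicz and M. Pindor, "Padé approximants and noise: A case of geometric series," *J. Comput. Appl. Math.*, vol. 87, 1997.

[10] H. Chernoff, "On the distribution of the likelihood ratio," *Ann. Math. Statist.*, vol. 25, 1954.

[11] H. Hotelling, "Tubes and spheres in $n$-spaces, and a class of statistical problems," *Amer. J. Math.*, vol. 61, 1939.

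[12] H.-Z. An, Z.-G. Chen, and E. J. Hannan, "The maximum of the periodogram," *J. Multivariate Anal.*, vol. 13, 1983.

[13] A. Edelman and E. Kostlan, "How many zeros of a random polynomial are real?" *Bull. Amer. Math. Soc.*, vol. 32, 1995.

[14] J. D. Schiller, M. Heinrich, V. G. Lopez, and M. A. Müller, "Tuning the burn-in phase in training recurrent neural networks improves their performance," arXiv:2602.10911, 2026.

[15] L. Baratchart, "Existence and generic properties of $L^2$ approximants for linear systems," *IMA J. Math. Control Inform.*, vol. 3, 1986.

[16] R. J. Adler and J. E. Taylor, *Random Fields and Geometry*. New York: Springer, 2007.

[17] M. Talagrand, "Sharper bounds for Gaussian and empirical processes," *Ann. Probab.*, vol. 22, 1994.

[18] T. L. Mikhaleva and V. I. Piterbarg, "On the distribution of the maximum of a Gaussian field with constant variance on a smooth manifold," *Theory Probab. Appl.*, vol. 41, 1997.

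[19] H. P. Chan and T. L. Lai, "Maxima of asymptotically Gaussian random fields and moderate deviation approximations to boundary crossing probabilities of sums of random variables with multidimensional indices," *Ann. Probab.*, vol. 34, 2006.

[20] M. R. Leadbetter, G. Lindgren, and H. Rootzén, *Extremes and Related Properties of Random Sequences and Processes*. New York: Springer, 1983.
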